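# THE RESOLUTION LIMIT FOR SPIKES IN A HIGH-DIMENSIONAL GENERALIZED SPIKED MODEL AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how finely population eigenvalues can be resolved when they produce no outlying sample eigenvalues. The dimension $p$ is proportional to the sample size, the eigenvectors are unknown, and all eigenvalues lie in a known interval $[a,b]\subset(0,\infty)$. There are $M\to\infty$ unknown spikes. The other eigenvalues are known and have an arbitrary limiting distribution, and $M=p$ is allowed. The answer is given by a conformal invariant $\Delta(t)$ of the limiting spectrum. Where $\Delta(t)>0$, two limiting arrangements of spikes on the scale $\Delta(t)/\log M$ around $t$ can be told apart if and only if their characteristic functions differ on $[-1,1]$. As applications, we find the sharp boundary for testing a number $M=o(p)$ of spikes among finitely many known bulks, and the exact asymptotic minimax risk for estimating the spikes in mean absolute error. For $M=p$, this gives the exact minimax constant for covariance spectrum estimation. The procedures require i.i.d. standardized components with four moments, and the matching lower bounds are proved for Gaussian populations.

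*Key words and phrases:* Generalized spiked model; High-dimensional covariance matrix; Minimax risk; Spectrum estimation; Testing the number of spikes.

## 1. Introduction

Let $\Sigma=T_pT_p^\top$ be the covariance matrix of a $p$-dimensional population, from which a sample of comparable size $n$ is drawn. The generalized spiked model divides the eigenvalues of $\Sigma$ into a bulk and $M$ spikes (Bai and Yao (2012); Jiang and Bai (2021)). Unlike the model of Johnstone (2001), it allows several bulk levels, with spikes above, below or between them. Jiang (2022) tested a fixed value of $M$ by a linear spectral statistic from which the sample spikes are removed. Its centering involves the spikes and the bulk distribution, which must themselves be estimated. This raises two questions. How far from the bulks must spikes be before they can be counted? How accurately can the spikes, or the whole spectrum, be recovered?

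The difficult spikes are those below the phase transition of Baik, Ben Arous and Péché (2005), since they create no outliers. For a spherical bulk, Onatski, Moreira and Hallin (2013) obtained the power envelope against one such spike, and Ke (2016) studied the detection of many weak spikes. For a general bulk, Dobriban (2017) optimized power within the class of linear spectral statistics. Bounds for all procedures are harder there, because the eigenvalue density contains a spherical integral of full rank.

For the whole spectrum, El Karoui (2008) and Ledoit and Wolf (2015) constructed consistent estimators, and Kong and Valiant (2017) obtained error bounds from unbiased moment estimators. Fanizza, O'Donnell and Wadhwa (2026) and Wang (2026) proved lower bounds on the order of the sample size in the analogous quantum problem. We know of no earlier determination of the exact minimax constant for covariance spectra.

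We answer both questions for $M\to\infty$ and spectra in a known interval $[a,b]\subset(0,\infty)$. First, for an arbitrary known bulk, we characterize the local arrangements of spikes that can be distinguished. Second, for finitely many known bulk levels, we find the sharp boundary for testing a number $M=o(p)$ of spikes. Third, we find the exact minimax risk for estimating the spikes, including the case $M=p$, in which no eigenvalue is known. The upper bounds hold under four moments. The lower bounds hold for Gaussian data and all procedures.

The main new tool is an inequality for the divided differences of the gradient of any bounded spectral function after Gaussian smoothing (Lemma 3). It gives sharp lower bounds without evaluating a likelihood.

Several other ingredients have earlier sources. The moment estimators are complete versions of the cycle statistics of Kong and Valiant (2017). Splitting off a Gaussian component is familiar from Johansson (2001). The domain (2.1) is the covariance analogue of one studied by Biane (1997). The pairing of approximation with moment matching follows Lepski, Nemirovski and Spokoiny (1999) and, for counting problems, Wu and Yang (2019).

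Section 2 states the resolution limit. Sections 3 and 4 treat testing and estimation, and Section 5 concludes. The proofs are in the Appendix.

## 2. Resolution limit in a high-dimensional generalized spiked model

We observe the columns $y_j=T_px_j$ of $T_pX$, where $T_p$ is a real $p\times p$ matrix and $X=(x_{ij})$ is $p\times n$. Write $t_1,\dots,t_p$ for the eigenvalues of $\Sigma$ and $H_n$ for their empirical distribution.

**Assumption (a):** The $x_{ij}$ are i.i.d. from a fixed real law with mean 0, variance 1 and finite fourth moment, and $p/n\to c\in(0,\infty)$. All $t_i$ lie in a known interval $[a,b]$, where $0<a<b<\infty$. The singular vectors of $T_p$ are arbitrary and unknown.

**Assumption (b):** There are $p-M$ known eigenvalues. Their counting measure, divided by $p$, converges weakly to a measure $B$ of mass $1-\rho$, where $0\le\rho\le1$. The other eigenvalues $\alpha_1\le\dots\le\alpha_M$ are the unknown spikes, and $M\to\infty$.

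No separation is imposed on the spikes. If their empirical distribution $G_n$ tends to $G$, then $H_n\to H=B+\rho G$. Define

$$
\Lambda(w)=c\int\frac{t^2\,dH(t)}{|w-t|^2},\qquad \mathcal D=\{w\in\mathbb C:\Lambda(w)>1\}. \tag{2.1}
$$

The function $\phi(w)=w\{1+c\int t(w-t)^{-1}dH(t)\}$ locates the sample outliers, and $\phi'=1-\Lambda$ at real points outside the support of $H$. Thus $\mathcal D$ extends the subcritical region into the complex plane.

Call $\psi$ *admissible at* $t\in[a,b]$ if it maps the strip $\{|\operatorname{Im}\zeta|<1\}$ analytically into $\mathcal D$, with $\psi(\mathbb R)\subset[a,b]$ and $\psi(0)=t$. Put

$$
\Delta(t)=\Delta_H(t)=\sup\{\psi'(0):\psi\text{ is admissible at }t\}, \tag{2.2}
$$

with $\Delta(t)=0$ for $t\notin\mathcal D$. It is positive exactly on $\mathcal D\cap(a,b)$. If the real points of the component of $\mathcal D$ containing $t$ lie in $[a,b]$, the Schwarz lemma shows that $\Delta(t)$ is $\pi/4$ times the conformal radius of that component at $t$.

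Two sequences of population spectra are *indistinguishable* if, for Gaussian data, the total variation distance between the laws of their sample eigenvalues tends to zero. With Haar distributed population eigenvectors, this distance equals that between the laws of the full data. Hence the two worst-case error probabilities of any test sum to at least $1-o(1)$.

Fix $t_0$ and let $H=B+\rho\delta_{t_0}$. We say that the spikes have *profile* $P$, a probability measure on $\mathbb R$, if the empirical distribution of the numbers $(\alpha_k-t_0)\log M/\Delta(t_0)$ converges weakly to $P$.

**Theorem 1.** *Suppose that Assumptions (a) and (b) hold and that $t_0\in\mathcal D\cap(a,b)$. Let $P_0,P_1$ be probability measures on $\mathbb R$.*

*(i) If their characteristic functions differ somewhere on $[-1,1]$, there is a test whose rejection probability tends to $i$ along every sequence of models with profile $P_i$, for $i=0,1$.*

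*(ii) If their characteristic functions agree on $[-1,1]$, there are indistinguishable sequences of spectra with profiles $P_0$ and $P_1$.*

**Remark 1.** No regularity of the bulk is needed, and $M$ may diverge arbitrarily slowly. The resolution depends on $\log M$ rather than $\log p$.

**Example 1.** Let $H=\delta_1$, $c<1$ and $[1-\sqrt c,1+\sqrt c]\subset[a,b]$. Then $\mathcal D$ is the disc $|w-1|<\sqrt c$, and

$$
\Delta(t)=\frac{\pi}{4\sqrt c}\{c-(t-1)^2\}_+ .
$$

**Example 2.** Let $H=\sum_{i=1}^s\omega_i\delta_{r_i}$ with $s\ge2$. The $i$th bulk alone would give the disc $|w-r_i|<r_i\sqrt{c\omega_i}$. The set $\mathcal D$ contains the closures of all these discs, so (2.2) accounts for the blurring of each bulk by the others.

## 3. Application to testing the number of spikes

Consider the model with several bulks in Jiang (2022). Let $H=\sum_{i=1}^s\omega_i\delta_{r_i}$ be known, with distinct $r_i\in(a,b)$ and $\omega_i>0$. The exact multiplicities need not be known. In this section a spike is any eigenvalue outside $\{r_1,\dots,r_s\}$. For fixed $\gamma>1$ and $\theta>0$, we test

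$$
\mathcal H_0:\ \text{there are at most }M_0\text{ spikes}
$$

against

$$
\mathcal H_1:\ \text{at least }\gamma M_0\text{ eigenvalues }t\text{ satisfy }|t-r_i|\ge\frac{\theta\Delta(r_i)}{\log M_0}\text{ for every }i.
$$

**Theorem 2.** *Suppose that Assumption (a) holds, $M_0\to\infty$ and $M_0=o(p)$.*

*(i) If $\gamma>\coth^2(\theta/2)$, there is a test whose error probability tends to zero along every null or alternative sequence with $H_n\to H$.*

*(ii) If $\gamma<\coth^2(\theta/2)$, there are indistinguishable null and alternative sequences with $H_n\to H$.*

Thus spikes can be counted to within a constant factor at a distance of order $1/\log M_0$ from the bulks. An outlier requires a distance of order one.

## 4. Application to estimation of the spikes and the spectrum

For a probability measure $G$ on $[a,b]$ and an estimator $\hat\alpha$, define

$$
\mathcal R(G)=\frac\pi2\int\Delta_{B+\rho G}(t)\,dG(t),\qquad
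\operatorname{MAE}(\hat\alpha)=\mathrm E\,\frac1M\sum_{k=1}^M|\hat\alpha_k-\alpha_k|.
$$

The functional $\mathcal R$ is weakly continuous, by Lemma 1 below.

**Theorem 3.** *Suppose that Assumptions (a) and (b) hold.*

*(i) There is an estimator such that, uniformly over $T_p$,*

$$
\operatorname{MAE}(\hat\alpha)\le\frac{\mathcal R(G_n)+o(1)}{\log M}.
$$

*(ii) For Gaussian data and every nonempty weakly open set $U$ of probability measures on $[a,b]$,*

$$
\lim_{n\to\infty}\ \log M\ \inf_{\hat\alpha}\sup_{T_p:\,G_n\in U}\operatorname{MAE}(\hat\alpha)=\sup_{G\in U}\mathcal R(G).
$$

One estimator therefore attains the minimax constant in every neighbourhood. Taking $M=p$ gives the following.

**Corollary 1.** *For Gaussian data with $p/n\to c\in(0,\infty)$, the ordered eigenvalues satisfy*

$$
\inf_{\hat t}\sup_{aI\preceq\Sigma\preceq bI}\mathrm E\,\frac1p\sum_{i=1}^p|\hat t_i-t_i|
=\frac{\pi+o(1)}{2\log p}\,\max_H\int\Delta_H\,dH,
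$$

*where $H$ ranges over the probability measures on $[a,b]$. The upper bound holds for every population satisfying Assumption (a).*

For $M=p$, with $c$ and $[a,b]$ as in Example 1, the local constant at the identity is $\mathcal R(\delta_1)=\pi^2\sqrt c/8$.

## 5. Conclusion

For bounded spectra and a diverging number of spikes, the function $\Delta$ determines the local resolution, the testing boundary and the estimation risk. We have not treated unbounded spikes or infinite fourth moments, and the lower bounds concern Gaussian populations only. The procedures use U-statistics of growing order, and we make no claim about their computational cost.

## Appendix

Below, $C$ and $c_0$ denote positive constants that do not depend on $n$. The symbol $\sum^*$ denotes a sum over ordered tuples of distinct indices, and $(n)_k=n(n-1)\cdots(n-k+1)$. We write $\mathsf C_j$ for the Chebyshev polynomial of degree $j$, and $\hat F(\xi)=\int F(x)e^{-i\xi x}dx$.

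### A.1. Geometry of the domain

The function $\Lambda(x+iy)$ is strictly decreasing in $|y|$, is continuous for $y\ne0$, and increases to $\Lambda(x)$ as $y\to0$. Hence $\mathcal D=\{x+iy:|y|<v(x)\}$ for a continuous function $v\ge0$, and its components are simply connected. Put $b_0=b(2+\sqrt c)$. Then $\Lambda<1$ outside the compact set

$$
\mathcal K=\{x+iy:|x|\le b_0,\ |y|\le v(x)\}\supset[a,b].
$$

We shall use the following stability property.

**(S)** If $L\subset\mathcal D$ is compact, some neighbourhood of $L$ remains in $\mathcal D$ under all sufficiently small weak perturbations of the measure $cH$ within a fixed bounded interval.

Indeed, for some $\eta>0$ we have $\Lambda(x+i(|y|+\eta))>1$ on a compact neighbourhood of $L$. This expression is jointly continuous in $x$, $y$ and $cH$.

**Lemma 1.** *(i) If $0<\Delta'<\Delta(t)$, there is a map $\psi$, admissible at $t$, with $\psi'(0)=\Delta'$, which extends to a wider strip and maps it into a compact subset of $\mathcal D$.*

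*(ii) $\Delta_H(t)$ is jointly continuous in $H$ and $t$.*

*(iii) For every $\epsilon>0$ there are $\mu>0$, a domain $\mathcal D'\supset\mathcal K$, and a conformal map $\Phi$ of $\mathcal D'$ onto the ellipse $E_\mu=\{\cos\zeta:|\operatorname{Im}\zeta|<\mu\}$ with the following property. The function $\vartheta=\arccos\Phi$ increases from $0$ to $\pi$ on $[a,b]$, and*

$$
\mu/\vartheta'(t)\le\Delta(t)+\epsilon,\qquad a<t<b. \tag{A.1}
$$

*Proof.* (i) Take an admissible $\psi_0$ with $\psi_0'(0)>\Delta'$, and put $r=\Delta'/\psi_0'(0)$. For small $\eta$, use $\psi(\zeta)=\psi_0(r\eta^{-1}\sin\eta\zeta)$.

(ii) Lower semicontinuity follows from (i), (S) and small real translations of the argument of $\psi$. For upper semicontinuity, let $\psi_m$ be admissible for $(H_m,t_m)\to(H,t)$. These maps are uniformly bounded, so they form a normal family. A nonconstant limit has an open image, at whose nonreal points $\Lambda\ge1$. By strict monotonicity in $|y|$, that image lies in $\mathcal D$. The limit is therefore admissible.

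(iii) Take $\mathcal D'=\{x+iy:|x|<b_0+\delta,\ |y|<v(x)+\delta\}$. The hyperbolic distance between $\pm1$ in $E_\mu$ varies continuously from $\infty$ to $0$ as $\mu$ increases. Choose $\mu$ so that it equals the hyperbolic distance between $a$ and $b$ in $\mathcal D'$. Both domains are symmetric, so there is a conformal map $\Phi$, real on the real axis, with $\Phi(a)=1$ and $\Phi(b)=-1$.

The map $\zeta\mapsto\Phi^{-1}(\cos(\vartheta(t)+\mu\zeta))$ sends the strip into $\mathcal D'$, the real line into $[a,b]$, and $0$ to $t$. Its derivative at $0$ is $\mu/\vartheta'(t)$. If (A.1) failed along $\delta_m\to0$ and $t_m\to t$, the argument for (ii) would give an admissible map with derivative at least $\Delta(t)+\epsilon$. This is impossible. ∎

### A.2. Estimable spectral statistics

**Lemma 2.** *Suppose that Assumption (a) holds, and fix $H$, $\vartheta$ and $\mu$ as in Lemma 1. There are statistics $\hat c_j$ such that, for large $n$ and uniformly over $T_p$ with $H_n$ in some weak neighbourhood of $H$,*

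$$
\Big\|\hat c_j-\sum_{i=1}^p\cos\{j\vartheta(t_i)\}\Big\|_{L^2}\le Ce^{j\mu}\qquad\text{for all }j\ge0.
$$

*For each fixed $k$, $\operatorname{tr}\Sigma^k$ can be estimated with bounded mean squared error, uniformly over all $T_p$.*

*Proof.* Let $D=\lceil\log^2n\rceil$. Define a linear functional on polynomials of degree at most $D$ by $\hat L(1)=p$ and

$$
\hat L(w^k)=\frac1{(n)_k}\sum\nolimits^*\operatorname{tr}(y_{i_1}y_{i_1}^\top\cdots y_{i_k}y_{i_k}^\top).
$$

Let $\Gamma\subset\mathcal D'$ be a smooth Jordan curve surrounding $\mathcal K$. Put $\xi_i=x_ix_i^\top-I$, $R=(w-\Sigma)^{-1}$, $Q=T_p^\top RT_p$ and

$$
U_j(w)=\frac1{(n)_j}\sum\nolimits^*\operatorname{tr}(Q\xi_{i_1}\cdots Q\xi_{i_j}).
$$

Expand $y_iy_i^\top=\Sigma+E_i$, where $E_i=T_p\xi_iT_p^\top$. The terms of $\hat L(w^k)$ with $j\ge1$ factors $E_i$ sum to

$$
\frac1{2\pi i}\oint_\Gamma \frac{w^k}{(n)_j}\sum\nolimits^*\operatorname{tr}(RE_{i_1}R\cdots E_{i_j}R)\,dw
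=-\frac1{2\pi i}\oint_\Gamma w^k\frac{U_j'(w)}j\,dw .
$$

This integral vanishes for $j>k$. Integration by parts gives

$$
\hat L(f)-\operatorname{tr}f(\Sigma)=\frac1{2\pi i}\oint_\Gamma f'(w)\sum_{j=1}^D\frac{U_j(w)}j\,dw. \tag{A.2}
$$

For $H_n$ near $H$ and $w\in\Gamma$, we have $\|Q\|\le K$ and $\|Q\|_F^2\le\nu=(1-c_0)n$, because $\max_\Gamma\Lambda<1$. We claim that

$$
\mathrm E|U_j(w)|^2\le Cj(1-c_0)^j,\qquad j\le D. \tag{A.3}
$$

Only pairs of tuples with the same index set contribute to this expectation. With $\kappa=(\mathrm Ex_{11}^4-3)/2$, the entries of $\xi=\xi_1$ satisfy

$$
\mathrm E\,\xi_{uv}\xi_{u'v'}=(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'})(1+\kappa\delta_{uv}).
$$

Give the $i$th factor $\xi$ the index slots $2i-1$ and $2i$. The first trace defines a perfect matching $\mathfrak m_0$ of the $2j$ slots. The order of the factors in the second trace, together with a choice of one of the two pairings for each factor, defines a matching $\mathfrak m$. Each $\mathfrak m$ arises at most $2j$ times. Therefore

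$$
\mathrm E|U_j|^2\le\frac{2j}{(n)_j}\sum_{\mathfrak m}\sum_{A\subset\{1,\dots,j\}}|\kappa|^{|A|}|V(\mathfrak m,A)|,
$$

where

$$
V(\mathfrak m,A)=\sum_{u_1,\dots,u_{2j}}\ \prod_{\{r,s\}\in\mathfrak m_0}Q_{u_ru_s}\prod_{\{r,s\}\in\mathfrak m}\bar Q_{u_ru_s}\prod_{i\in A}\delta_{u_{2i-1}u_{2i}}.
$$

Put $\beta=K/\sqrt\nu=O(n^{-1/2})$, and let $\ell$ be the number of cycles in $\mathfrak m_0\cup\mathfrak m$. We bound $V$ in two ways.

First, write each Kronecker delta as the expectation of a product of two coordinates of an independent vector of random signs. A cycle of length $2k$ then gives a trace of $2k$ factors $Q$ or $\bar Q$, separated by diagonal sign matrices. Its modulus is at most $\nu K^{2k-2}$. Thus $|V|\le\nu^j\beta^{2(j-\ell)}$.

Second, apply the Cauchy–Schwarz inequality to separate the two matchings. If $|A|<j$, the constraints join the edges of either matching into $j-|A|$ chains. The matrix $(|Q_{uv}|^2)$ has row sums at most $K^2$ and total sum at most $\nu$, so a chain of $k$ edges contributes at most $\nu K^{2k-2}$. If $|A|=j$, drop one constraint. Thus $|V|\le\nu^j\beta^{2\min(|A|,j-1)}$.

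Take the geometric mean of these bounds. Summing over all perfect matchings gives $\sum_{\mathfrak m}\beta^{j-\ell}=\prod_{i=0}^{j-1}(1+2i\beta)$. The sum over $A$ is at most $(1+|\kappa|)(1+|\kappa|\beta)^j$. These quantities and $n^j/(n)_j$ are bounded for $j\le D$, which proves (A.3).

By (A.2), the $L^2$ error of $\hat L(f)$ is at most $C\max_\Gamma|f'|$. The function $\mathsf C_j\circ\Phi$ is bounded by $e^{j\mu}$ on the simply connected domain $\mathcal D'$. By the Bernstein–Walsh theorem, a polynomial $f$ of degree $D$ approximates it within $Ce^{j\mu-c_0D}$ on a neighbourhood of $\Gamma$ and its interior. Take $\hat c_j=\hat L(f)$. For the last assertion, take $\Gamma$ to be a large circle. ∎

We shall use the lemma with

$$
N=\lfloor(1-\epsilon)\mu^{-1}\log M\rfloor. \tag{A.4}
$$

If $g$ is a cosine polynomial of degree at most $N+O(1)$ with bounded coefficients, then $\sum_ig(\vartheta(t_i))$ is estimated with $L^2$ error $O(M^{1-\epsilon}\log M)$. Known eigenvalues can be subtracted from this sum exactly.

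### A.3. Indistinguishable spectra

Let $\varphi$ be a measurable function of the singular values of a $p\times n$ matrix, with $|\varphi|\le1$. For $\varepsilon>0$ and a standard Gaussian matrix $Z$, put

$$
\Psi(Y)=\mathrm E\,\varphi\big(Y+\sqrt{\varepsilon/n}\,Z\big).
$$

This function is smooth and depends only on the squared singular values $l_1,\dots,l_d$ of $Y$, where $d=\min(p,n)$. Where these are positive and distinct, let $g_j=\partial\Psi/\partial l_j$, and define the divided differences

$$
g[i_1,\dots,i_k]=\sum_{u=1}^k g_{i_u}\prod_{v\ne u}(l_{i_u}-l_{i_v})^{-1}.
$$

**Lemma 3.** *For $1\le k\le d$,*

$$
\sum\nolimits^* l_{i_1}\cdots l_{i_k}\,g[i_1,\dots,i_k]^2\le k(n/\varepsilon)^k.
$$

*Proof.* Take $Y$ diagonal with entries $\sqrt{l_j}$. Add $e_u$ to the entry $(i_u,i_{u+1})$ for $u=1,\dots,k$, where $i_{k+1}=i_1$. Let $Y_e$ be the leading $d\times d$ block. Modulo $e_1^2,\dots,e_k^2$,

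$$
\det(z-Y_eY_e^\top)=\prod_{j=1}^d(z-l_j)\Big\{1-2\prod_{u=1}^k\frac{e_u\sqrt{l_{i_u}}}{z-l_{i_u}}\Big\}.
$$

For $k\ge3$, only the identity permutation and the two orientations of the cycle survive in the determinant. The cases $k=1,2$ are direct. Perturbing the simple roots gives

$$
\partial_{e_1}\cdots\partial_{e_k}\Psi\big|_{e=0}=2\sqrt{l_{i_1}\cdots l_{i_k}}\;g[i_1,\dots,i_k].
$$

Differentiating the Gaussian density shows that the left side also equals

$$
(n/\varepsilon)^{k/2}\,\mathrm E\big\{\varphi(Y+\sqrt{\varepsilon/n}\,Z)\,Z_{i_1i_2}\cdots Z_{i_ki_1}\big\}.
$$

The monomials belonging to distinct oriented cycles are orthonormal, and each cycle corresponds to $k$ tuples. Bessel's inequality completes the proof. ∎

**Proposition 1.** *Let $p/n\to c\in(0,\infty)$. Let $t_i(\tau)\in[a,b]$, for $i\le p$ and $0\le\tau\le1$, be Lipschitz paths whose empirical distribution tends to $H$ uniformly in $\tau$. Suppose that a fixed compact set $L\subset\mathcal D$ contains all nonconstant paths. Put*

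$$
\mathcal V(\tau)=\frac{\|\dot t(\tau)\|_2}{\sqrt n}+\sup_{w\notin L}\Big|\sum_{i=1}^p\frac{\dot t_i(\tau)}{w-t_i(\tau)}\Big|.
$$

*If $\int_0^1\mathcal V(\tau)\,d\tau\to0$, then $t(0)$ and $t(1)$ are indistinguishable.*

*Proof.* **Step 1: reductions.** Let $X_i\in\mathbb R^n$ be the rows of $X$. The matrix $W=n^{-1}\sum_it_iX_iX_i^\top$ is orthogonally invariant, so the distance between its two laws equals that between the laws of the sample eigenvalues. Deleting constant paths can only increase this distance, since their contribution is an independent summand with a common law. Increasing $n$ can also only increase it, as is seen from the full data with Haar eigenvectors.

Cover $[a,b]$ by consecutive cells with lengths in $[r/2,r]$ and $H$-null endpoints. Delete the eigenvalues in cells that miss $L$ and have $H$-mass at most $r^{3/2}$. The deleted mass is $O(\sqrt r)$. For small $r$, property (S) shows that the cells meeting $L$ lie in the new domain $\mathcal D$. So do the other retained cells, because $\Lambda\ge ca^2r^{-1/2}$ on them.

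We may therefore enlarge $L$ and assume that it contains all the $t_i(\tau)$. By increasing $n$ slightly if necessary, we may also assume that $c\ne1$.

The normalized data matrix has the law of $Y_\tau+\sqrt{\varepsilon/n}\,Z$, where $Y_\tau=n^{-1/2}\operatorname{diag}(t(\tau)-\varepsilon)^{1/2}X$. By (S), we can fix $\varepsilon\in(0,a/2)$ so that $L-\varepsilon$ lies in the domain of the shifted spectrum. From now on, $t_i$, $H$, $L$, $\mathcal D$ and $W$ refer to the shifted spectrum. This leaves $\mathcal V$ unchanged. It suffices to prove, uniformly in $\varphi$ and for almost every $\tau$, that

$$
\mathrm E\Big|\frac d{d\tau}\Psi(Y_\tau)\Big|\le C\mathcal V(\tau). \tag{A.5}
$$

**Step 2: the sample spectrum.** Let $\underline F$ be the limiting spectral distribution of $W$, with Stieltjes transform $\underline m$. Since $c\ne1$, the set $\mathcal S=\operatorname{supp}\underline F\setminus\{0\}$ is compact in $(0,\infty)$. For $w(z)=-1/\underline m(z)$ and $\operatorname{Im}z>0$, the Marchenko–Pastur equation gives

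$$
z=\phi(w),\qquad \operatorname{Im}z=\{1-\Lambda(w)\}\operatorname{Im}w. \tag{A.6}
$$

Thus $w(z)\notin\mathcal D$. Outside $\mathcal D$, the function $\Lambda$ is Lipschitz and $\phi(w)-w$ is bounded, because $\operatorname{supp}H\subset L$. By Silverstein and Choi (1995), $\underline m$ extends continuously to $(0,\infty)$, where $\underline F$ has density $\pi^{-1}\operatorname{Im}\underline m$. Hence $w$ extends continuously too. We have $\Lambda(w(x))=1$ wherever the density is positive, and by continuity on all of $\mathcal S$.

We claim that

$$
\limsup_{\ell\to0}\ell^{-2}\underline F((x-\ell,x+\ell))=\infty\qquad\text{for every }x\in\mathcal S. \tag{A.7}
$$

Otherwise the density vanishes at $x$, and $|\underline m'(x+i\eta)|=O(\log(1/\eta))$. At $z=x+i\eta$, both $\operatorname{Im}w$ and $1-\Lambda(w)$ are then $O(\eta\log(1/\eta))$. This contradicts (A.6).

Next fix any sequence $\tau_n$, and use a subscript $n$ for the objects defined by $(p/n,H_n)$. Suppose that $\underline F_n$ has positive density at points $x_n\to x>0$, with $x\notin\mathcal S$. Then $\Lambda_n(w_n(x_n))=1$, so $w_n(x_n)$ is bounded and, by (S), stays away from $L$. A limit point $w_*$ satisfies $\Lambda(w_*)=1$ and $\phi(w_*)=x$.

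On the other hand, $\operatorname{Im}w(x+i\eta)=O(\eta)$, so $\Lambda(w(x))<1$ by (A.6). The identity

$$
0=\phi(w_*)-\phi(w(x))=\{w_*-w(x)\}\Big\{1-c\int\frac{t^2\,dH(t)}{(w_*-t)(w(x)-t)}\Big\}
$$

is then impossible, by the Cauchy–Schwarz inequality.

Bai and Silverstein (1998) proved the following for bounded population spectra and four moments. A compact interval in $(0,\infty)$ that lies in an open interval eventually outside $\operatorname{supp}\underline F_n$ almost surely contains no sample eigenvalue for large $n$. In our case the nonzero sample eigenvalues also stay bounded away from $0$ and $\infty$. It follows that $\max_j\operatorname{dist}(l_j,\mathcal S)\to0$ in probability, uniformly in $\tau$.

Put $l_*=\frac12\min\mathcal S$. By (A.7), we can cover $\mathcal S$ by finitely many open intervals $I\subset(l_*,\infty)$ with $\underline F(I)>128|I|^2/(\varepsilon l_*)$. Choose smooth functions $\chi_I$, supported in $I$, whose sum is 1 on a neighbourhood $O$ of $\mathcal S$.

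Let $\mathcal G$ be the event that all $l_j$ lie in $O$ and each $I$ contains $n_I\ge128n|I|^2/(\varepsilon l_*)$ of them. The variables $\max_j\operatorname{dist}(\sqrt{l_j},\sqrt{\mathcal S})$ and $n^{-1}\sum_j\chi(\sqrt{l_j})$, for fixed Lipschitz $\chi$, are $Cn^{-1/2}$-Lipschitz functions of $X$. Gaussian concentration therefore gives $\mathrm P(\mathcal G^c)\le Ce^{-c_0n}$, uniformly in $\tau$.

**Step 3: the gradient is a smooth function of the eigenvalue.** The $l_j$ are almost surely distinct. On $\mathcal G$, fix $I$ and sample indices $i_1,i_2,\dots$ without replacement from $\{j:l_j\in I\}$. Write $\mathrm E'$ for this average. For $k\le n_I/2$, Lemma 3 gives

$$
\mathrm E'g[i_1,\dots,i_k]^2\le k\Big(\frac{2n}{\varepsilon l_*n_I}\Big)^k\le k(8|I|)^{-2k}.
$$

With $D=\lceil\log^2n\rceil$, define the averaged Newton interpolation polynomial

$$
f_I(x)=\mathrm E'\sum_{k=1}^Dg[i_1,\dots,i_k]\prod_{u<k}(x-l_{i_u}).
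$$

At complex points within distance $|I|$ of $I$, it is bounded by $\sum_k\sqrt k\,(8|I|)^{-k}(2|I|)^{k-1}\le C$. Newton's remainder formula gives

$$
\sum_{j:\,l_j\in I}|g_j-f_I(l_j)|\le n_I\sqrt{D+1}\,(8|I|)^{-D-1}|I|^D\le n^{-5}.
$$

By Cauchy's estimates, the random function $f=\sum_I\chi_If_I$ satisfies

$$
\|f\|_{C^{12}}\le C,\qquad \max_j|g_j-f(l_j)|\le n^{-5}. \tag{A.8}
$$

Its support lies in a fixed compact interval $I_0\subset(0,\infty)$.

**Step 4: a resolvent estimate.** For $z=x+i\eta$, with $x\in I_0$ and $0<\eta\le1$, put

$$
\Theta(z)=\operatorname{tr}\{(W-z)^{-1}\dot W\},\qquad m=\mathrm E\,n^{-1}\operatorname{tr}(W-z)^{-1},\qquad \tilde w=-1/m.
$$

Let $W_i$ be $W$ without its $i$th summand, and let $\beta_i=n^{-1}X_i^\top(W_i-z)^{-1}X_i$. Then $\Theta=\sum_i\dot t_iq_i$, where $q_i=\beta_i/(1+t_i\beta_i)$.

A rank-one change alters the trace of the resolvent by at most $1/\eta$. Together with the Efron–Stein inequality and the variance of a Gaussian quadratic form, this gives

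$$
|\mathrm E\beta_i-m|\le(n\eta)^{-1},\qquad \mathrm E|\beta_i-m|^2\le C(n\eta^2)^{-1}.
$$

Both $|1+t_i\beta_i|$ and $|1+t_im|$ are at least $\eta/|z|$, since $z\beta_i$ and $zm$ have nonnegative imaginary parts. The identity

$$
q_i-\frac1{t_i-\tilde w}=\frac{\beta_i-m}{(1+t_im)^2}-\frac{t_i(\beta_i-m)^2}{(1+t_im)^2(1+t_i\beta_i)}
$$

therefore yields

$$
\mathrm Eq_i=(t_i-\tilde w)^{-1}+O(n^{-1}\eta^{-5}). \tag{A.9}
$$

We also have $1+zm=n^{-1}\sum_it_i\mathrm Eq_i$ and $|\tilde w|\le C/\eta$. Hence

$$
\{1-\Lambda_n(\tilde w)\}\operatorname{Im}\tilde w=\eta+O(n^{-1}\eta^{-6}).
$$

For $\eta\ge n^{-1/10}$ the right side is positive, so $\tilde w\notin L$ by (S).

The gradient of $\Theta$ with respect to $X$ has Frobenius norm at most $Cn^{-1/2}\eta^{-2}\|\dot t\|_2(1+n^{-1/2}\|X\|)^3$. The Gaussian Poincaré inequality and (A.9) now give

$$
\mathrm E|\Theta(z)|\le C\eta^{-5}\mathcal V(\tau)\qquad\text{for }\eta\ge n^{-1/10}.
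$$

For smaller $\eta$, we use $\mathrm E|\Theta(z)|\le\|\dot t\|_1/\eta\le Cn\mathcal V(\tau)/\eta$.

**Step 5: conclusion.** On $\mathcal G$, (A.8) gives

$$
\frac d{d\tau}\Psi(Y_\tau)=\sum_jg_j\dot l_j=\operatorname{tr}\{f(W)\dot W\}+O\Big(n^{-6}\sum_i|\dot t_i|\,\|X_i\|^2\Big).
$$

The Helffer–Sjöstrand formula gives the pathwise bound

$$
|\operatorname{tr}\{f(W)\dot W\}|\le C\|f\|_{C^{12}}\int_{I_0}\int_0^1\eta^{11}|\Theta(x+i\eta)|\,d\eta\,dx .
$$

By Step 4, the expectation of the integral is $O(\mathcal V(\tau))$. On $\mathcal G^c$, use $\|\nabla\Psi\|_F\le\sqrt{n/\varepsilon}$, which bounds the derivative by $C\|X\|\|\dot t\|_2$. The contribution of this event is $O(e^{-c_0n}\mathcal V(\tau))$. This proves (A.5). ∎

### A.4. Construction of the spikes

**Lemma 4.** *Let $0<\Delta'<\Delta_H(t_0)$, $M\le p$ and $M\to\infty$. Suppose that the characteristic functions of $P_0$ and $P_1$ agree on $[-1,1]$. There are two lists of $M$ numbers in $[a,b]$ with the following properties.*

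1. *In list $i$, the empirical distribution of $(\alpha-t_0)\log M/\Delta'$ tends to $P_i$.*
2. *At least $\{P_i(\{0\})-o(1)\}M$ entries of list $i$ equal $t_0$.*
3. *Whenever the lists are completed by the same $p-M$ numbers in $[a,b]$ to spectra with limit $H$, these spectra are indistinguishable.*

*Proof.* Take $\psi$ from Lemma 1(i), and let $J$ be the closure of $\psi(\mathbb R)$. Use two level curves of a Riemann map of the component of $\mathcal D$ containing $t_0$. They give a simply connected domain $\mathcal E$ containing the closure of the image of the wider strip, and a compact neighbourhood $L\subset\mathcal D$ of $\overline{\mathcal E}$.

For $w\notin L$, let $f=f_w$ be the primitive of $t\mapsto(w-t)^{-1}$ on $\mathcal E$ with $f(t_0)=0$. These functions are uniformly bounded. All estimates below are uniform in $w$.

**Step 1: two measures.** Put $\lambda=\log M+2\log\log M$, and let $\pi_i$ be the image of $P_i$ under $x\mapsto\psi(x/\lambda)$. We show that

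$$
\int f\,d(\pi_1-\pi_0)=O(\lambda e^{-\lambda})=o(1/M). \tag{A.10}
$$

Let $F(x)=f(\psi(x/\lambda))e^{-\delta x^2}$. Let $\chi$ equal 0 up to $1-1/\lambda$, equal 1 from 1 onwards, and be linear in between. Multiplying $\hat F(\xi)$ by $\chi(\xi)+\chi(-\xi)$ does not change $\int F\,d(P_1-P_0)$. A contour shift gives

$$
\hat F(\xi)\chi(\xi)=\widehat{F(\cdot-i\lambda)}(\xi)\,e^{-\lambda\xi}\chi(\xi).
$$

The function $e^{-\lambda\xi}\chi(\xi)$ has Sobolev $H^1$ norm $O(\lambda e^{-\lambda})$, so its inverse transform has $L^1$ norm of that order. The corresponding part of $F$ is thus bounded by $C\lambda e^{-\lambda}e^{\delta\lambda^2}$. Negative frequencies are treated in the same way. Letting $\delta\to0$ proves (A.10).

In this proof, put $D=\lceil\log^2M\rceil$. Partition $J$ into $\{t_0\}$ and $O(D)$ intervals of length at most $1/D$. On each interval, use Carathéodory's theorem to replace $\pi_i$ by at most $D+1$ atoms with the same moments of orders $0,\dots,D$. Polynomials of degree $D$ approximate $f$ on $J$ within $Ce^{-c_0D}$, so (A.10) remains true. The rescaled limit of $\pi_i$ is still $P_i$, and $\pi_i(\{t_0\})\ge P_i(\{0\})$.

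**Step 2: a path of quantiles.** To simplify notation, identify $J$ affinely with $[0,1]$. Both $\pi_i$ tend to $\delta_{t_0}$, so their Wasserstein-1 distance $d_M$ tends to zero. Put

$$
h=\max(\sqrt{d_M},\,1/\log M),\qquad M''=\lceil\sqrt M\rceil,\qquad M'=M-M'',
$$

$$
\nu_\tau=M'\big[(1-h)\{(1-\tau)\pi_0+\tau\pi_1\}+h\,dx\big].
$$

Let $Q_\tau$ be the quantile function of $\nu_\tau$, defined on $[0,M']$. Place $M'$ spikes at the points $Q_\tau(k-\frac12)$.

The distribution function of $\nu_\tau$ is affine in $\tau$, so $Q_\tau(u)$ is monotone in $\tau$. It is also Lipschitz in $\tau$, with constant $1/h$. The total squared speed of these spikes, integrated over $\tau$, is therefore at most $(Md_M+1)/h=o(M)$.

As a function of $u$, the velocity $\dot Q_\tau(u)$ is zero over each atom and constant between consecutive atoms. It is thus a step function with $O(D^2)$ pieces. Define

$$
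E_\tau(g)=\sum_{k=1}^{M'}g(Q_\tau(k-\tfrac12))-\int g\,d\nu_\tau .
$$

The error of a Riemann sum with unit mesh is at most the total variation of the integrand. Hence, for almost every $\tau$,

$$
|E_\tau(g)|+|\dot E_\tau(g)|\le CD^3\|g\|_{C^2}. \tag{A.11}
$$

**Step 3: removal of the rounding error.** Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put

$$
\varrho_\tau=1-\frac1{M''}\sum_{j=1}^DE_\tau(p_j)\,p_j.
$$

By (A.11) and Markov's polynomial inequality, the functions $\varrho_\tau-1$ and $\dot\varrho_\tau$, and their first derivatives in $x$, are $O(D^C/M'')$. In particular, $\varrho_\tau$ is a probability density for large $M$. Let $q_\tau$ be its quantile function, and place the remaining spikes at the points $q_\tau((k-\frac12)/M'')$.

We have $\dot q_\tau=-\varrho_\tau(q_\tau)^{-1}\int_0^{q_\tau}\dot\varrho_\tau$. So $\dot q_\tau$ and its derivative in $u$ are $O(D^C/M'')$. The total squared speed of these spikes is $o(1)$. Their contribution to $\sum_kf'(\alpha_k)\dot\alpha_k$ differs from $M''\int f\dot\varrho_\tau$ by a Riemann sum error that is also $o(1)$.

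Let $\Pi$ be the Legendre projection onto polynomials of degree at most $D$. Since $E_\tau(1)=0$, summing over all $M$ spikes gives

$$
\sum_{k=1}^M\frac{\dot\alpha_k}{w-\alpha_k}=M'(1-h)\int f\,d(\pi_1-\pi_0)+\dot E_\tau(f-\Pi f)+o(1).
$$

Analyticity gives $\|f-\Pi f\|_{C^2}=O(e^{-c_0D})$. By (A.10) and (A.11), the right side is $o(1)$, uniformly in $\tau$ and $w\notin L$.

The empirical distribution of the spikes tends to $\delta_{t_0}$ uniformly in $\tau$. Proposition 1 now gives property 3 for the lists at $\tau=0$ and $\tau=1$. Their empirical distribution functions differ from those of $\pi_0$ and $\pi_1$ by $o(1)$ uniformly, which gives properties 1 and 2. ∎

### A.5. Proof of Theorem 1

(i) By continuity, the characteristic functions differ inside $(-1,1)$. Choose a real Schwartz function $F$ such that $\int F\,dP_0\ne\int F\,dP_1$ and $\hat F$ is supported in $[-\xi_0,\xi_0]$, with $\xi_0<1$.

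Put $A=\log M/\{\Delta(t_0)\vartheta'(t_0)\}$. For small $\epsilon$, (A.1) and (A.4) give $\xi_0A\le N$ for large $M$. By Poisson summation,

$$
g(x)=\sum_{m\in\mathbb Z}\sum_\pm F\big(A\{\pm x-\vartheta(t_0)+2\pi m\}\big)
$$

is a bounded cosine polynomial of degree at most $N$. Under profile $P_i$, the average $M^{-1}\sum_kg(\vartheta(\alpha_k))$ tends to $\int F\,dP_i$. Lemma 2 estimates this average consistently. The test selects the nearer of the two limits.

(ii) Apply Lemma 4 with the given non-spiked eigenvalues, and let $\Delta'$ increase to $\Delta(t_0)$ sufficiently slowly. ∎

### A.6. Proof of Theorem 2

(i) Choose $\theta'\in(0,\theta)$ with $\gamma>\coth^2(\theta'/2)$. Define $N$ by (A.4), with $M_0$ in place of $M$. The trigonometric polynomial of Dolph (1946),

$$
K(x)=\mathsf C_{2N}\Big(\frac{\cos(x/2)}{\cos\{\theta'/(2N)\}}\Big),
$$

has degree $N$. It satisfies $-1\le K\le K(0)$ and $K(0)\to\cosh\theta'$. Moreover, $|K(x)|\le1$ for $\theta'/N\le|x|\le\pi$.

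Let $z_1,\dots,z_{2s}$ be the points $\pm\vartheta(r_i)$ on the circle. Choose fixed nonnegative trigonometric polynomials $\chi_i$ with $\chi_i(z_j)=0$ for $j\ne i$ and $|\sum_i\chi_i-1|\le\epsilon$. To obtain them, approximate the square roots of a continuous partition of unity, with interpolation at the $z_j$, and then square.

Let $g$ be the even part of $\sum_i\chi_i(x)\{K(0)-K(x-z_i)\}$. It is nonnegative, has degree $N+O(1)$, and vanishes at every $\vartheta(r_i)$. Under $\mathcal H_0$,

$$
\sum_jg(\vartheta(t_j))\le(1+\epsilon)\{K(0)+1\}M_0.
$$

For small $\epsilon$ and large $M_0$, (A.1) shows that each eigenvalue $t$ counted in $\mathcal H_1$ has $\pm\vartheta(t)$ at distance at least $\theta'/N$ from every $z_i$. Under $\mathcal H_1$, therefore,

$$
\sum_jg(\vartheta(t_j))\ge(1-\epsilon)\{K(0)-1\}\gamma M_0.
$$

Since $(\cosh\theta'+1)/(\cosh\theta'-1)=\coth^2(\theta'/2)$, the second bound exceeds the first by a positive multiple of $M_0$ when $\epsilon$ is small. Lemma 2 estimates the sum with error $o_P(M_0)$. We reject when the estimate exceeds the midpoint of the bounds.

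(ii) Choose $\theta'>\theta$ and $\gamma'$ with $\gamma<\gamma'<\coth^2(\theta'/2)$. Put $u_j=(\theta'^2+j^2\pi^2)^{1/2}$. For $|\xi|\le1$, integrate

$$
\frac{\cos(\xi\sqrt{\theta'^2+z^2})}{(\theta'^2+z^2)\sin z}
$$

over the circles $|z|=(m+\frac12)\pi$. The integrals tend to zero, and the residue theorem gives

$$
\sum_{j\in\mathbb Z}(-1)^j\frac{\cos(\xi u_j)}{u_j^2}=\frac1{\theta'\sinh\theta'}. \tag{A.12}
$$

The sums of $u_j^{-2}$ over even and odd $j$ are $\coth(\theta'/2)/(2\theta')$ and $\tanh(\theta'/2)/(2\theta')$, respectively.

Split the mass $2\theta'\tanh(\theta'/2)u_j^{-2}$ equally between $\pm u_j$. Let $P_1$ consist of these masses for even $j$. Let $P_0$ consist of those for odd $j$, together with the mass $1-\tanh^2(\theta'/2)$ at zero. Both are probability measures, and by (A.12) their characteristic functions agree on $[-1,1]$.

Apply Lemma 4 at $t_0=r_1$, with $M=\lfloor\gamma'M_0\rfloor$ and $\theta'\Delta'>\theta\Delta(r_1)$. Complete the lists by eigenvalues at the bulk levels, in proportions tending to $\omega_i$. The first spectrum has at most $\{\tanh^2(\theta'/2)+o(1)\}M\le M_0$ spikes. Since $P_1$ is supported in $\{|x|\ge\theta'\}$, the second has $\{1-o(1)\}M\ge\gamma M_0$ eigenvalues at the required distances. ∎

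### A.7. Proof of Theorem 3

(i) We use a classical extremal function (see Vaaler (1985)). There is a real odd function $e_0\in L^1(\mathbb R)$ with

$$
\|e_0\|_1=\pi/2,\qquad \hat e_0(\xi)=1/(i\xi)\quad\text{for }|\xi|\ge1.
$$

It is the error of the best $L^1$ approximation of the unit step by an entire function of exponential type 1.

First fix $G$ and $\epsilon$, and take $\vartheta$, $\mu$ and $N$ for $H=B+\rho G$. Let $s$ be the $2\pi$-periodic function equal to $\frac12-\frac x{2\pi}$ on $(0,2\pi)$. Put $e(x)=\sum_me_0(N(x+2\pi m))$.

The Fourier coefficients of $s$ and $e$ agree at frequencies $|j|\ge N$. So $s-e$ equals almost everywhere a trigonometric polynomial $s_N$, of degree less than $N$ and with bounded coefficients. For $y\in[0,\pi]$ and almost every $x\in(0,\pi)$,

$$
\mathbf 1\{y\le x\}=k_N(x,y)+e(x-y)+e(x+y),
$$

where $k_N(x,y)=x/\pi+s_N(x-y)+s_N(x+y)$ is a cosine polynomial in $y$.

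Let $\hat G(t)$ be the estimate of $M^{-1}\sum_kk_N(\vartheta(t),\vartheta(\alpha_k))$ supplied by Lemma 2. Let $\omega=(\vartheta^{-1})'$, extended to an even, continuous, $2\pi$-periodic function. The integrated approximation error for a spike with $\vartheta(\alpha)=y$ is at most

$$
\int_{-\pi}^{\pi}|e(x-y)|\,\omega(x)\,dx\le\frac1N\int|e_0(u)|\,\omega(y+u/N)\,du=\frac{\pi\omega(y)/2+o(1)}N,
$$

uniformly in $y$. Write $G_n(t)$ for the distribution function of the spikes. By (A.1) and (A.4),

$$
\int_a^b|\hat G(t)-G_n(t)|\,dt\le\frac{\frac\pi2\int\Delta_H\,dG_n+C\epsilon+o(1)}{\log M}+Z_n, \tag{A.13}
$$

where $Z_n\ge0$ and $C$ depends only on $b$ and $c$. We have $\mathrm EZ_n=O(M^{1-\epsilon}\log M)$, uniformly for $G_n$ in a neighbourhood $U_G$ of $G$.

Define

$$
\hat\alpha_k=a+\operatorname{Leb}\{t\in[a,b]:\hat G(t)<(k-\tfrac12)/M\}.
$$

The same formula with $G_n$ in place of $\hat G$ gives $\alpha_k$. Hence $M^{-1}\sum_k|\hat\alpha_k-\alpha_k|$ is at most the left side of (A.13) plus $(b-a)/M$.

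It remains to remove the dependence on $G$. By continuity, shrink $U_G$ so that $\frac\pi2\int\Delta_H\,dG'\le\mathcal R(G')+\epsilon$ for $G'\in U_G$. Finitely many of these sets cover the compact space of probability measures on $[a,b]$. For some $r>0$, every ball of radius $r$ in a metric for weak convergence lies in one of them.

By the last assertion of Lemma 2, fitting a sufficiently large fixed number of moments gives a pilot estimate within distance $r$ of $G_n$, except with probability $O(M^{-2})$. Use the estimator attached to a member of the cover that contains the ball of radius $r$ around the pilot.

Outside the exceptional event, this member contains $G_n$. Its term $Z_n$ is then at most the sum of those terms over the finitely many members that contain $G_n$. Since the loss is bounded, the risk is at most $\{\mathcal R(G_n)+C\epsilon+o(1)\}/\log M$, uniformly over $T_p$. Let $\epsilon\to0$ sufficiently slowly.

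(ii) The upper bound follows from (i). By continuity of $\mathcal R$, it suffices to prove the lower bound $\mathcal R(G)$ for each finitely supported $G=\sum_l\omega_l\delta_{r_l}\in U$. Put $H=B+\rho G$.

Fix a small $\delta>0$, and choose a Schwartz probability density $q$ with $\hat q$ supported in $[-\delta,\delta]$. For $i=0,1$, let $P_i$ put mass $2\pi q(x)/(1+\delta)$ at each point of the lattice

$$
\mathbb L_i=\frac\pi{1+\delta}(2\mathbb Z+i).
$$

By Poisson summation, $P_0$ and $P_1$ are probability measures whose characteristic functions agree on $[-1,1]$.

Divide the spikes into clusters of sizes $M_l\sim\omega_lM$. If $\Delta(r_l)=0$, place the whole cluster at $r_l$. Otherwise apply Lemma 4 at $r_l$, with $\Delta'_l=(1-\delta)\Delta(r_l)$. Changing one cluster at a time shows that the resulting ordered lists $\alpha^0$ and $\alpha^1$ give indistinguishable spectra. Their empirical distributions tend to $G$, so they eventually lie in $U$.

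Set $\Delta'_l=0$ for the stationary clusters, and discard at most $\delta M$ spikes from each list. For large $M$, each remaining spike of list $i$ in cluster $l$ can be taken within $O(1/\log M)$ of $r_l$, and within $\delta/\log M$ of $r_l+\Delta'_l\mathbb L_i/\log M$. The two lattices are at distance $\pi/(1+\delta)$, while distinct clusters stay a fixed distance apart. Therefore

$$
\liminf_{n\to\infty}\frac{\log M}M\sum_k|\alpha_k^0-\alpha_k^1|\ge\pi\int\Delta_H\,dG-C\delta.
$$

Give the eigenvectors the Haar distribution under both spectra. The total variation distance between the two laws of the data tends to zero. By the triangle inequality, every estimator has worst-case risk at least $\{\frac12-o(1)\}M^{-1}\sum_k|\alpha_k^0-\alpha_k^1|$. Letting $\delta\to0$ completes the proof. ∎
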